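# Integer Programming with Polynomial Work per Constraint When the Dimension is Small

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Las Vegas algorithm for integer linear programming whose work per constraint is polynomial in the number of variables. Suppose there are $n$ constraints and $d$ variables, and that each constraint and the objective take at most $\varphi$ bits. For any fixed $\varepsilon>0$, the expected number of operations is

$$O(d^{4+\varepsilon}n)+2^{O(d^2)}+2^{O(d)}\varphi^{O(1)},$$

with arithmetic on numbers of $d^{O(1)}\varphi$ bits counted at unit cost. The leading term in Clarkson's bound is $O(2^ddn)$. The price of the improvement is the term $2^{O(d^2)}$, which depends on neither $n$ nor $\varphi$. If that term is limited to $d^{O(d)}$, the leading term is $O(2^dd^{-k}n)$ for any fixed $k$. When all variables are confined to $[-M,M]$, a second, deterministic algorithm needs

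$$O(d^4n\log(dM))+(dM)^{O(d)}$$

operations. So 0/1 programs have a polynomial leading term with an additive term of only $d^{O(d)}$. The constant factors may depend on $\varepsilon$ and $k$, but not on $d$, $\varphi$ or $M$.

## 1 Introduction

Clarkson [Cla95] used random sampling to reduce a program with many constraints and few variables to a sequence of small programs. For linear programming, his bound has leading term $O(d^2n)$. For integer linear programming (ILP), it is

$$O(2^ddn+8^dd\sqrt{n\ln n}\,\ln n)+d^{O(d)}\varphi\ln n .$$

The small programs have since become much cheaper. Linear programming now has strongly polynomial algorithms, the first due to OpenAI; see Li, Tang and Fang [LTF26]. For ILP, the line of work begun by Lenstra [Len83] and Kannan [Kan87] led to Eisenbrand's $O(n+\varphi\log n)$ bound for fixed $d$ [Eis03], which uses Clarkson's reduction. It also led to the factor $(\log d)^{O(d)}$ of Reis and Rothvoss [RR23]. Recently Luo [Luo26] obtained a deterministic algorithm whose time is $2^{O(d)}$ times a polynomial in the input length. He reports concurrent randomized algorithms by Letwin, Reis and Rothvoss. With these solvers, Clarkson's reduction takes expected

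$$O(2^ddn)+2^{O(d)}\varphi^{O(1)}$$

operations.

None of this changes the leading term. An integer optimum may depend on about $2^d$ constraints, a pass over the input may reveal only one of them, and each pass costs $dn$. To our knowledge, no bound of the form $d^{O(1)}n+g(d,\varphi)$ was known, for any function $g$.

This paper proves such a bound. More generally, for any integers $\rho\ge2$ and $L\ge1$, we obtain expected

$$O\big((\rho Ld^3+2^dd^2\rho^{-L})\,n\big)+(\rho d)^{O(dL)}$$

operations, plus the solution of $O(4^d\log n)$ programs with $O(4^d)$ constraints each. The gain in the leading term is exponential in $d$ once $n\ge2^{Cd^2}$, for a suitable constant $C$. For variables of bounded range, the gain is already exponential when $n\ge(dM)^{Cd}$. We do not improve the bound for linear programming.

The main idea is to sort the constraints into buckets once, so that each later pass opens only a tiny share of the buckets. Chan [Cha96] combined Clarkson's algorithm with halfspace range reporting in fixed dimension. Here the difficulty is that the usual range searching structures spend time exponential in $d$ on every item stored. We arrange that all exponential work is done per bucket, and none per constraint. The ingredients are point location by sampling [Cla87, Mei93, EHKS20], and the reweighting of a set of test queries from the construction of partition trees [Wel88, Mat92]. The algorithm for bounded variables uses a different tool: a test of whether an inequality is valid for a lattice polytope, with polynomial query time and $(dM)^{O(d)}$ preprocessing.

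Section 2 describes the general algorithm, and §3 analyzes it. Bounded variables are treated in §4. The last section gives evidence that the additive term cannot be $2^{O(d)}$ for general programs.

## 2 Integer linear programming

### 2.1 The problem

We are to find $\max\{cx\mid Ax\le b,\ x\in\mathbb Z^d\}$, where $n,d\ge2$. Let $S$ be the set of constraints. After clearing denominators we may assume that the data are integers, and that no constraint is identically zero. Arithmetic operations, comparisons, random draws, and operations on pointers and counters have unit cost.

As in [Cla95, §4.1], we restrict $x$ to a box $|x_j|\le2^K$ with $K=d^{O(1)}\varphi$. This changes neither feasibility nor a finite optimum [Sch86, §17.1]. A feasible program is unbounded exactly when its linear relaxation is. The linear programming algorithm of [Cla95] decides this in expected $O(d^2n)+d^{O(d)}$ operations, which is within our bounds.

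Call $x$ *better* than $y$ if $(cx,x_1,\dots,x_d)$ is lexicographically larger than $(cy,y_1,\dots,y_d)$. For $G\subset S$, let $x^*(G)$ be the best integer point of the box that satisfies $G$, or $\bot$ if there is none. Put $h=2^d$.

**Lemma 2.1** *Every $G\subset S$ has a subset $G^*$ with $|G^*|\le h$ and $x^*(G^*)=x^*(G)$.*

*Proof.* By the theorem of Doignon, Bell and Scarf [Doi73, Bel77, Sca77], a finite family of convex sets with no common integer point has a subfamily of at most $2^d$ sets with none. Apply this, within the box, to the halfspaces of $G$. If $x^*(G)\ne\bot$, include also the convex set of points better than $x^*(G)$. $\Box$

A *small program* is the computation of $x^*(G)$ for $|G|\le6h^2$. Let $T$ bound its expected cost. Luo's theorem [Luo26, Thm. 1.1] says that an integer program with $d$ variables and input length $\ell$ can be optimized in $2^{O(d)}\ell^{O(1)}$ bit operations. In the box, our order is given by a single linear objective of $d^{O(1)}\varphi$ bits. Hence we can take $T=2^{O(d)}\varphi^{O(1)}$.

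### 2.2 The algorithm

Fix integers $\rho\ge2$ and $L\ge1$, and set

$$D=d+1,\qquad m=\rho D^2,\qquad \delta=\rho^{-L},\qquad \Gamma=(\rho d)^{dL}.$$

Work of size $\Gamma^{O(1)}$ will be charged to the additive term. Note that $h$, $m^{DL}$ and $(d/\delta)^d$ are all $\Gamma^{O(1)}$.

The algorithm is shown in Figure 1. Its samples consist of independent uniform draws, and $C_0$ is a large absolute constant. The loop is that of Clarkson's mixed algorithm, except for two changes. One sample $R_0$ is kept throughout, so that every candidate $x$ lies in a fixed polytope $P_0$. Also, the violated constraints are found without a scan of $S$.

```
function ILP(S)
  draw R0 from S, with r0 = ⌈C0 (d/δ) ln(2d/δ)⌉ draws;
  P0 ← the real points of the box that satisfy R0;
  if P0 is empty then return ⊥;
  build the lists of §2.3 for the vertices of P0;
  V ← ∅;
  loop
    draw R from S, with ⌈√n⌉ draws;
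    x ← x*(R0 ∪ R ∪ V), by iterative reweighting (Lemma 3.2);
    if x = ⊥ then return ⊥;
    W ← the constraints of S violated by x, found from the lists;
    if W = ∅ then return x;
    V ← V ∪ W;
```

Figure 1: The algorithm for general integer programs.

### 2.3 Finding the violated constraints

Identify a constraint $ax\le\beta$ with the *row* $\alpha=(\beta,a)\in\mathbb Z^D$. To a vertex $v$ of $P_0$ associate the linear form $q(\alpha)=\kappa(\beta-av)$, where the integer $\kappa>0$ clears the denominators of $v$. Then $v$ violates the constraint exactly when $q(\alpha)<0$. Call these forms *tests*, and let $\mathcal T$ be the set of them. Trying all $d$-tuples of constraints of $P_0$ gives $\mathcal T$ in $\Gamma^{O(1)}$ operations, since

$$|\mathcal T|\le(r_0+2d)^d=\Gamma^{O(1)}.$$

The rows will be divided into buckets. Each test gets a list of buckets that together contain all rows on which it is negative.

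To find $W$, write $x$ as a convex combination of at most $d+1$ vertices of $P_0$. This takes $\Gamma^{O(1)}$ operations: repeatedly choose a vertex of the smallest face containing the current point, and move directly away from it to the boundary of that face. A constraint violated by $x$ is violated by one of the chosen vertices. So it suffices to evaluate at $x$ the rows on their lists.

The buckets are built in three steps.

**Labels.** Fix a linear order on the tests and the $D$ coordinate forms. Let $Q$ consist of the coordinate forms and at most $m$ tests, and let $\alpha$ be a row. For any form $q$, put $\tilde q=q$ if $q(\alpha)\ge0$, and $\tilde q=-q$ otherwise. Let

$$\mathcal C=\{z\in\mathbb R^D\mid \tilde q(z)\ge0\text{ for all }q\in Q\},$$

and let $\sigma$ be the sum of $\tilde q$ over the coordinate forms. Start with $\alpha_0=\alpha$. For $j=1,2,\dots$, as long as $\alpha_{j-1}\neq0$, do the following.

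1. Let $v_j$ be the lexicographically least $z\in\mathcal C$ with $\sigma(z)=1$ and $q_1(z)=\dots=q_{j-1}(z)=0$.
2. Let $t_j$ be the minimum of $\tilde q(\alpha_{j-1})/\tilde q(v_j)$ over the $q\in Q$ with $\tilde q(v_j)>0$. Let $q_j$ be the first form attaining it.
3. Put $\alpha_j=\alpha_{j-1}-t_jv_j$.

By induction, $\alpha_j\in\mathcal C$ and $q_1,\dots,q_j$ vanish on $\alpha_j$. So the set in step 1 is a nonempty face of the polytope $\mathcal C\cap\{\sigma=1\}$. The form $q_j$ is nonzero on $v_j$, where the earlier ones vanish. Hence the $q_j$ are linearly independent, and there are at most $D$ steps.

The *label* of $\alpha$ consists of the orientations of the forms of $Q$, the sequence $q_1,q_2,\dots$, and the set of $j$ with $t_j>0$. The $v_j$ with $t_j>0$ are its *generators*. They are determined by the label, and $\alpha$ is a combination of them with positive coefficients.

A form *crosses* the label if it is positive on one generator and negative on another. A form that does not cross a label has the same sign ($+$, $0$ or $-$) on all rows with that label.

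**Trees.** Let $\pi$ be a positive probability distribution on $\mathcal T$. Each node $u$ of a tree has a set $U_u$ of *open* tests, and at the root all tests are open. The node is a leaf if it has depth $L$ or if $U_u$ is empty.

Otherwise $u$ has a set $Q_u$, made of the coordinate forms and $m$ independent draws from $\pi$ conditioned on $U_u$. A row at $u$ moves to the child given by its label with respect to $Q_u$. The open tests of that child are those of $U_u$ that cross the label. A node is created when a row first reaches it.

The leaves are the buckets. A test that is not open at a leaf has a single sign on all the rows there.

**Batches.** One tree serves the average test well, but we need to serve every test. Split the rows into $J=\lceil\delta^{-1}\log_2(2|\mathcal T|)\rceil$ batches of at most $g=\lceil n/J\rceil$ rows, and proceed as in Figure 2.

```
N[q] ← 0 for every test q;
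for each batch in turn do
  let π(q) be proportional to 2^⌊N[q]/g⌋;
  send the rows of the batch down a new tree for π;
  for each leaf u and each test q do
    if q is open at u then add the number of rows at u to N[q];
    if q is open at u, or negative on the rows at u,
      then put u on the list of q;
```

Figure 2: Building the lists.

## 3 Time complexity analysis

The first two lemmas concern the loop of Figure 1. They are known [Cla95, GW01], and short proofs are included so that degenerate and infeasible inputs are covered. The remaining lemmas concern the lists.

**Lemma 3.1** *Let $G\subset S$.*

*(a) If $G\subset G'\subset S$, and the point $x^*(G)$ violates a constraint of $G'$, then it violates a constraint of $(G')^*$.*

*(b) Let $R$ consist of $r$ independent draws from a distribution on $S$. The expected measure of the constraints violated by $x^*(G\cup R)$ is at most $h/(r+1)$. Here $\bot$ violates nothing.*

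*Proof.* (a) If $x=x^*(G)$ satisfies $(G')^*$, then $x^*(G')=x^*((G')^*)$ is a point at least as good as $x$. It is no better than $x$, because $G\subset G'$. So it equals $x$, and $x$ satisfies $G'$.

(b) Make $r+1$ draws, and let $G'$ be their union with $G$. Suppose that one draw is violated by the optimum for $G$ and the other $r$ draws. Then it differs from those draws, and by (a) it lies in $(G')^*$. So at most $h$ of the draws have this property. By symmetry, the last one has it with probability at most $h/(r+1)$. $\Box$

**Lemma 3.2** *For a set $G$ of $N\le n$ constraints, $x^*(G)$ can be found with expected $O(h\log n)$ small programs and $O(h(dN+h^2\log n)\log n)$ other operations.*

*Proof.* Give each constraint weight one. Repeatedly make $6h^2$ draws in proportion to weight, and solve that small program. Stop if the result is $\bot$ or satisfies $G$. Otherwise double the weights of the violated constraints, provided that they carry at most $1/(3h)$ of the total weight.

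By Lemma 3.1(b) and Markov's inequality, each iteration stops or doubles with probability at least $1/2$. By Lemma 3.1(a), after $kh$ doublings some member of $G^*$ has weight at least $2^k$. The total weight is then at most $Ne^{k/3}$, so $k=O(\log n)$. $\Box$

**Lemma 3.3** *The largest number of constraints of $S$ violated by a vertex of $P_0$ has expectation at most $2\delta n$.*

*Proof.* Every vertex is determined by $d$ equations, chosen among the $r_0$ draws and the $2d$ sides of the box. Fix such a choice of positions, and condition on the draws in them. If the resulting point violates more than $\delta n$ constraints, it satisfies the other draws with probability at most $e^{-\delta(r_0-d)}$. So some vertex violates that many with probability at most $(r_0+2d)^de^{-\delta(r_0-d)}$. This is at most $\delta$ when $C_0$ is large enough. $\Box$

The next lemma is the reason that no exponential factor multiplies $n$.

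**Lemma 3.4** *The lists are built in expected $O(\rho Ld^3n)+\Gamma^{O(1)}$ operations, on numbers of $d^{O(1)}\varphi$ bits apart from counters and pointers.*

*Proof.* Consider one node. Its at most $m+D$ forms have at most $(m+D+1)^D$ patterns of orientations, as homogeneous halfspaces of $\mathbb R^D$ have VC dimension $D$. Each of the at most $D$ steps has at most $2(m+D)$ outcomes. So there are $m^{O(D)}$ labels. Keep their prefixes in a trie.

The vertex $v_j$ depends only on the orientations and on $q_1,\dots,q_{j-1}$. When this prefix first occurs, find $v_j$ by trying all $(D-1)$-tuples of forms. Scale it to be integral, and store the values $\tilde q(v_j)$ for $q\in Q$.

A row at the node first evaluates the forms of $Q$, in $O(mD)$ operations. From then on it keeps only the values $y_q=\tilde q(\alpha_j)$, up to a common positive factor. A step consists of a search for the least ratio, followed by the updates

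$$y_q\leftarrow \tilde q_j(v_j)\,y_q-y_{q_j}\,\tilde q(v_j).$$

This takes $O(m)$ operations. The values of the coordinate forms show when $\alpha_j=0$. So a row costs $O(mD)$ per level, and $O(LmD)=O(\rho Ld^3)$ in all.

The $J$ trees have $Jm^{O(DL)}=\Gamma^{O(1)}$ nodes, counting those of the tries. All other work costs $\Gamma^{O(1)}$ per node. In particular, a draw from $\pi$ conditioned on $U_u$ needs no large numbers. Choose $q\in U_u$ uniformly, and accept it with probability $\pi(q)/\max_{U_u}\pi$. This is a power of $1/2$, so coin tosses suffice. The expected number of trials is at most $|\mathcal T|$.

By Cramer's rule, the tests and the scaled $v_j$ have $d^{O(1)}\varphi$ bits. Each of the at most $D$ updates at a node adds $d^{O(1)}\varphi$ bits to the $y_q$, and these values are computed afresh at the next node. $\Box$

**Lemma 3.5** *Fix a row $\alpha$ and a distribution $\pi$. If $u$ is the leaf that $\alpha$ reaches in a tree for $\pi$, then $E\,\pi(U_u)\le\delta$.*

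*Proof.* The draws at a node are fresh. So it is enough to show the following: for any distribution on tests, a further draw crosses the label obtained from $m$ draws with probability at most $D^2/(m+1)\le1/\rho$.

Make $m+1$ draws, and compute the label of $\alpha$ from all of them. For each $j$, work in the hyperplane $\sigma=1$. Consider the points that satisfy the oriented coordinate inequalities and $q_1=\dots=q_{j-1}=0$, and that are lexicographically less than $v_j$. They form a convex set, which misses the intersection of the halfspaces $\tilde q\ge0$ for the tests drawn. These halfspaces all contain $v_j$. By Helly's theorem, the set already misses the intersection of at most $D-1$ of them.

Let $B$ consist of the corresponding tests, over all $j$, together with the forms $q_j$. Then $|B|\le D^2$.

Delete a draw $q$ that is not in $B$, or that repeats another draw. By induction on $j$, none of $v_j$, $t_j$, $q_j$ changes. Since $\tilde q(v_j)\ge0$ for all $j$, the form $q$ does not cross the label obtained from the other $m$ draws. So at most $D^2$ draws cross the label obtained from the others, and symmetry gives the claim. $\Box$

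**Lemma 3.6** *Let $\Lambda$ be the largest number of rows on the list of any one test. Then $E\Lambda\le6\delta n+4\delta J$.*

*Proof.* The list of $q$ holds $N[q]$ rows in leaves where $q$ is open. Its other rows are violated by the vertex of $q$, and Lemma 3.3 bounds their number. It remains to bound $\max_qN[q]$, with $R_0$ fixed.

Let $\Psi=\sum_q2^{N[q]/g}$. At the start of a batch we have $2^{N[q]/g}\le2\Psi\pi(q)$. Suppose that the batch adds $n_q\le g$ to $N[q]$. Since $2^y\le1+y$ on $[0,1]$, the increase in $\Psi$ is at most

$$2\Psi\sum_q\pi(q)\,n_q/g .$$

The sum $\sum_q\pi(q)n_q$ equals the sum of $\pi(U_u)$ over the rows of the batch, where $u$ is the leaf of the row. By Lemma 3.5 its expectation, given the earlier batches, is at most $\delta g$.

Thus at the end $E\Psi\le|\mathcal T|e^{2\delta J}$. By Jensen's inequality and the choice of $J$,

$$E\max_qN[q]\le g\,(\log_2|\mathcal T|+2\delta J\log_2e)\le4\delta Jg\le4\delta(n+J).\qquad\Box$$

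**Theorem 3.7** *For any integers $\rho\ge2$ and $L\ge1$, the algorithm of Figure 1 returns $x^*(S)$. On every input, its expected number of operations is*

$$O\big((\rho Ld^3+2^dd^2\rho^{-L})\,n\big)+(\rho d)^{O(dL)}+O(4^dT\log n),$$

*where $T$ is the cost of a small program. The constants are absolute. Outside the small programs, all numbers other than counters and pointers have $d^{O(1)}\varphi$ bits.*

*Proof.* Each candidate $x$ lies in $P_0$, so $W$ is computed correctly. The algorithm stops only with an infeasible subset of $S$, or with the optimum of a subset that satisfies all of $S$. Its answer is therefore correct.

By Lemma 3.1(a), every round but the last adds to $V$ a member of $S^*$. This member is new, because $x$ satisfies $V$. So there are at most $h+1$ rounds.

The lists cost what Lemma 3.4 states. Finding $W$ costs $O(d^2\Lambda)+\Gamma^{O(1)}$, whatever the candidate is. By Lemma 3.6, the expected total over all rounds is $O(hd^2\delta n)+\Gamma^{O(1)}$.

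By Lemma 3.1(b), each round adds at most $h\sqrt n$ constraints to $V$ in expectation. So every subproblem has expected size $O(r_0+h^2\sqrt n)$. By Lemma 3.2, the subproblems together need expected $O(h^2\log n)$ small programs, and $\Gamma^{O(1)}n^{3/4}$ other operations. Finally, $Xn^{3/4}\le n+X^4$ for all $X\geq0$, so the last quantity is at most $n+\Gamma^{O(1)}$. $\Box$

**Corollary 3.8** *Fix $0<\varepsilon\le1$ and an integer $k\ge0$. Integer linear programs can be solved within each of the following expected numbers of operations:*

*(a) $O(d^{4+\varepsilon}n)+2^{O(d^2)}+2^{O(d)}\varphi^{O(1)}$;*

*(b) $O(d^4n)+2^{O(d^2\log d)}+2^{O(d)}\varphi^{O(1)}$;*

*(c) $O(2^dd^{-k}n)+d^{O(d)}+2^{O(d)}\varphi^{O(1)}$.*

*The constants depend only on $\varepsilon$ in (a), and only on $k$ in (c).*

*Proof.* For (a), take $\rho=\lceil d^\varepsilon\rceil$ and $L=\lceil d/\log_2\rho\rceil$. Then $L\le d$, $\rho^{-L}\le2^{-d}$, and $dL\log(\rho d)=O(d^2/\varepsilon)$. For (b), take $\rho=2$ and $L=d$. For (c), take $\rho=d$ and $L=k+2$.

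In each case use Luo's solver. The factor $\log n$ is absorbed, since $X\log n=O(n+X^2)$. $\Box$

## 4 Programs with bounded variables

### 4.1 The problem

Suppose now that the program includes the bounds $|x_j|\le M$, for an integer $M\ge1$. The feasible points can be found by elimination. Keep the set $X$ of integer points of the box that satisfy the constraints read so far, and check each new constraint against $X$. Done directly, this costs up to $d(2M+1)^d$ per constraint.

However, at most $(2M+1)^d$ constraints ever remove a point. So what we need is a fast test of whether an affine function $f(x)=\beta-ax$ is nonnegative on $X$. Point location among the hyperplanes dual to $X$ [Mei93] has a space bound that is exponential in $d^2$. We reduce this to $(dM)^{O(d)}$, using the fact that a lattice polytope in a small box has few faces.

The face count is by volume, as in Bárány's bound for 0/1 polytopes (see [Zie00]). The test walks through a net of approximations to $f$, much as Arya, da Fonseca and Mount [ADM17] walk through Macbeath regions to answer approximate membership queries. The relation between flags and the size of such nets appears in [VW21]. Here integrality lets us make the answer exact.

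### 4.2 The algorithm

Let $X\subset\mathbb Z^d\cap[-M,M]^d$ be nonempty, and put $\Delta=d!\,(2M)^d$. Let $F$ be a face of $\operatorname{conv}X$ of dimension $k\ge1$, and write $X_F=X\cap F$. Some $k$ of the coordinates identify $F$ with a full-dimensional lattice polytope in $[-M,M]^k$. Volumes and determinants are taken in these coordinates. A *flag* of $F$ is a chain of faces $F_0\subset\dots\subset F_k=F$ with $\dim F_i=i$.

**Lemma 4.1** *The face $F$ has at most $D!\,\Delta$ flags. All faces of $\operatorname{conv}X$, and their flags, can be listed in $(dM)^{O(d)}$ operations.*

*Proof.* Triangulate $F$ using points of $X_F$. Each $k$-simplex has volume at least $1/k!$, so there are at most $\Delta$ of them.

Given a flag, we can successively choose simplices $s_0\subset\dots\subset s_k$ of the triangulation with $s_i\subset F_i$ and $\dim s_i=i$. This chain determines the flag, since $F_i=F\cap\operatorname{aff}s_i$. Each $k$-simplex has $(k+1)!$ such chains, which gives the bound.

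A triangulation can be built by inserting the points one at a time, and every intermediate hull obeys the same bound. The triangulation gives the facets, and we recurse on each of them. $\Box$

For each facet $G$ of $F$, choose $k$ affinely independent points of $X_G$. Their determinant with a variable point gives an affine function $g_G$. With the right sign, it vanishes on $G$ and takes integer values in $[1,\Delta]$ on $X_F\setminus G$. For each face $E\ne F$ of $F$, including the empty face, fix a facet $G(E)\supset E$.

Put $\eta_t=8D\cdot2^{-t}$, and let $\tau$ be least with $\eta_\tau\le1/(8D\Delta)$. Thus $\tau=O(d\log(dM))$. Put $\lambda_{\min}=\eta_\tau/(100D\Delta)$.

A *state* of $F$ is a function, positive on $X_F$, of the form

$$w=\sum_{i=-1}^{k-1}\lambda_i\,g_{G(F_i)} .$$

Here $F_0\subset\dots\subset F_k$ is a flag, $F_{-1}=\emptyset$, and each $\lambda_i$ is either zero or a power of $21/20$ in $[\lambda_{\min}/2,\,11D]$. There are at most $D!\,\Delta\cdot O(\tau)^D=(dM)^{O(d)}$ states. In what follows, inequalities between functions are meant on $X_F$.

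**Lemma 4.2** *If $z$ is affine and $\eta_\tau/2\le z\le11D$, then some state $w$ has $w\le z\le1.1w$.*

*Proof.* The zeros in $F$ of a nonnegative affine function form a face $E$. If $E\neq F$, subtract the largest multiple of $g_{G(E)}$ that keeps the function nonnegative. The face of zeros then grows strictly. Repeating this, we write $z$ as a nonnegative combination of the $g_{G(E)}$ along a chain of faces, and this chain extends to a flag.

Each coefficient is at most $11D$, since each $g_G$ is at least 1 somewhere. Drop the terms with coefficient below $\lambda_{\min}$. Their sum is at most $D\Delta\lambda_{\min}=\eta_\tau/100\le z/50$. Round the other coefficients down to powers of $21/20$. The result $w$ has $w\le z\le\frac{50}{49}\cdot\frac{21}{20}\,w\le1.1w$. $\Box$

For each state $w$, and also for the constant function $w=1$, we precompute affinely independent points $y_0,\dots,y_k\in X_F$ such that every affine function $e$ satisfies

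$$\max_{x\in X_F}\frac{|e(x)|}{w(x)}\le2D\,\max_l\frac{|e(y_l)|}{w(y_l)}.\tag{1}$$

These points form a barycentric spanner [AK08] of the vectors $(x,1)/w(x)$. To find them, start with any basis of such vectors. Exchange a member whenever this more than doubles the absolute determinant. The logarithm of the determinant has range $(d\log(dM))^{O(1)}$, which bounds the number of exchanges. At the end every vector has coefficients in $[-2,2]$ in the basis, and (1) follows.

The test for $f$ starts at the face $F=\operatorname{conv}X$. If $F$ is a single point, it evaluates $f$ there. Otherwise it proceeds as follows.

1. Evaluate $f$ at the spanner of the constant function. Reject if a value is negative, and accept if all are zero. Otherwise scale $f$ so that the largest value is 1. Write $f_t=f+\eta_t$. Begin at a fixed state $w$ with $w\le8D\le1.1w$.
2. For $t=0,\dots,\tau-1$, do the following. Compute the ratios $f_{t+1}(y_l)/w(y_l)$ at the spanner of $w$. Reject if one lies outside $[1/4,2]$. Round them to the nearest multiples $\theta_l$ of $1/(200D)$, and let $z$ be the affine function on $F$ with $z(y_l)=\theta_lw(y_l)$. If $z\ge w/5$ and some state $w'$ has $w'\le z\le1.1w'$, replace $w$ by $w'$. Otherwise reject.
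3. Let $G$ be the facet with the largest coefficient in $w$. Continue the test on $G$.

The outcome of an iteration of step 2 depends only on $w$ and the $\theta_l$, so it is read from a precomputed table.

**Lemma 4.3** *The test accepts exactly when $f\ge0$ on $X$. It takes $O(d^4\log(dM))$ operations, after $(dM)^{O(d)}$ operations of preprocessing.*

*Proof.* Consider one face $F$. The decisions in step 1 are correct, and afterwards $|f|\le2D$ by (1). We claim that, as long as there is no rejection, the state after $t$ iterations satisfies

$$w/2\le f_t\le2w.\tag{2}$$

This holds for $t=0$, because $6D\le f_0\le10D$. In an iteration, (1) gives $|f_{t+1}-z|\le w/100$. If $z\ge w/5$, this is at most $z/20$. Then $0.95w'\le f_{t+1}\le1.155w'$, which proves (2) for $t+1$.

Next suppose that $f\ge0$ on $X_F$. Then $f_t/2\le f_{t+1}\le f_t$, so $w/4\le f_{t+1}\le2w$ by (2). The ratios are therefore in range, and $z\ge w/4-w/100\ge w/5$. Moreover $\eta_\tau\le f_{t+1}\le10D$ and $|f_{t+1}-z|\le z/20$, so $\eta_\tau/2\le z\le11D$. By Lemma 4.2 the state $w'$ exists. Thus a rejection is always correct.

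Now suppose that step 3 is reached. At the point where $f=1$, (2) gives $w\ge1/2$. So the largest coefficient of $w$ is at least $1/(2D\Delta)$. On $X_F\setminus G$ we have $g_G\ge1$, and hence

$$f=f_\tau-\eta_\tau\ge\frac w2-\eta_\tau\ge\frac1{4D\Delta}-\frac1{8D\Delta}>0 .$$

So $f\ge0$ on $X_F$ exactly when $f\ge0$ on $X_G$. Correctness follows by induction on the dimension.

An iteration evaluates $f$ at no more than $D$ points, rounds by binary search, and follows at most $D$ pointers in the table. This takes $O(d^2)$ operations. There are $\tau$ iterations for each of at most $d$ faces.

There are $(dM)^{O(d)}$ pairs of a face and a state, each with $O(D)^D$ table entries. An entry is found by trying every state on every point of $X_F$. This gives the preprocessing bound. $\Box$

**Theorem 4.4** *An integer linear program with $n$ constraints and $d$ variables, each confined to $[-M,M]$, can be solved deterministically in*

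$$O(d^4n\log(dM))+(dM)^{O(d)}$$

*operations, on numbers of $O(\varphi)+(d\log(dM))^{O(1)}$ bits. For 0/1 programs the bound is $O(d^4n\log d)+d^{O(d)}$.*

*Proof.* Start with $X$ equal to the set of all integer points of the box, and test the constraints in turn. When one is rejected, delete the points that violate it. Stop if $X$ is empty, and otherwise redo the preprocessing. This happens at most $(2M+1)^d$ times. At the end, $X$ is the feasible set, and we return its best point.

The states and spanners have $(d\log(dM))^{O(1)}$ bits. Every number formed during a test is obtained in a constant number of operations from these, from the rounded ratios, and from values of $f$ on $X$. $\Box$

## 5 Concluding remarks

The additive term of Corollary 3.8(a) is larger than the singly exponential cost of a small program. Some such increase appears to be necessary.

In the Hitting Set problem, we are given two lists of $N$ subsets of a universe of size $c\log N$. We ask whether some set in the first list meets every set in the second. It was conjectured in [AVW16] that no exponent below 2 is achievable for all constants $c$. The reduction below adapts the dimension reductions of Williams [Wil18] and Chen [Che18].

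**Proposition 5.1** *Suppose that, for some $0<\varepsilon<1$ and $C\ge1$, integer programs can be solved in expected $O((2^{(1-\varepsilon)d}n+2^{Cd})\varphi^C)$ operations on numbers of $d^{O(1)}\varphi$ bits. Then for every $c$, Hitting Set can be solved in expected time $N^{2-\varepsilon/(2C)+o(1)}$.*

*Proof.* Cut the universe into $\ell=O(\log^{1/3}N)$ blocks of size $s=\lceil\log^{2/3}N\rceil$, and put $Z=s\ell+1$. Encode a set of the first list as $u\in\mathbb Z^\ell$, by reading the indicator vector of each block as a numeral in base $Z$. Encode a set of the second list as $v$ in the same way, but with the digits of each block reversed.

No carries occur in $u\cdot v$, and its digit at $Z^{s-1}$ is the size of the intersection. So the two sets meet exactly when $(u\cdot v-t)^2\ge1$ for all integers $0\le t<Z^{2s}$ in which that digit is zero. For a given $v$ these are $N^{o(1)}$ inequalities, linear in $y=(u,u\otimes u)$.

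Split the first list into groups of $2^k$ sets, where $k=\lceil(\log_2N)/(2C)\rceil$, padding by repetition. Index the vectors of a group as $y^\zeta$, for $\zeta\in\{0,1\}^k$. Introduce integer variables $y$ and $k$ binary variables $z$. For all $\zeta$ and $j$, require

$$|y_j-y_j^\zeta|\le Y\operatorname{dist}(z,\zeta).$$

Here $Y$ is the largest entry of any $y^\zeta$, and the Hamming distance is linear in $z$. These constraints say exactly that $y=y^z$. Add the inequalities for all $v$.

The resulting program is feasible exactly when the group contains a hitting set. It has $d=(1+o(1))k$, $n\le N^{1+o(1)}$ and $\varphi=(\log N)^{O(1)}$. Summing the assumed cost over the $O(N^{1-1/(2C)})$ groups gives the bound. $\Box$

The proposition does not exclude a polynomial leading term together with an additive term $d^{O(d)}\varphi^{O(1)}$. Theorem 4.4 achieves this for variables of polynomial range, and the general case remains open. We also do not know whether the leading term can be lowered to $O(d^2n)$.

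For linear programming the method of §2 gains nothing, since placing a row in its bucket costs more than the $O(d)$ passes it would save.

## References

[ADM17] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. In *Proc. 28th ACM-SIAM Symp. on Discrete Algorithms*, 2017.

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Computer and System Sciences*, 74:97–114, 2008.

[AVW16] A. Abboud, V. Vassilevska Williams, and J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. In *Proc. 27th ACM-SIAM Symp. on Discrete Algorithms*, 2016.

[Bel77] D. E. Bell. A theorem concerning the integer lattice. *Studies in Applied Mathematics*, 56:187–188, 1977.

[Cha96] T. M. Chan. Fixed-dimensional linear programming queries made easy. In *Proc. 12th ACM Symp. on Computational Geometry*, 1996.

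[Che18] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. In *Proc. 33rd Computational Complexity Conference*, 2018.

[Cla87] K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete and Computational Geometry*, 2:195–222, 1987.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[Doi73] J.-P. Doignon. Convexity in cristallographical lattices. *Journal of Geometry*, 3:71–85, 1973.

[EHKS20] E. Ezra, S. Har-Peled, H. Kaplan, and M. Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. *Discrete and Computational Geometry*, 64, 2020.

[Eis03] F. Eisenbrand. Fast integer programming in fixed dimension. In *Algorithms – ESA 2003*, LNCS 2832, pages 196–207, 2003.

[GW01] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete and Computational Geometry*, 25:569–590, 2001.

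[Kan87] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. of Operations Research*, 12:415–440, 1987.

[Len83] H. W. Lenstra. Integer programming with a fixed number of variables. *Math. of Operations Research*, 8:538–548, 1983.

[LTF26] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[Luo26] J. Luo. Integer programming in deterministic singly exponential time.[Mat92] J. Matoušek. Efficient partition trees. *Discrete and Computational Geometry*, 8:315–334, 1992.

[Mei93] S. Meiser. Point location in arrangements of hyperplanes. *Information and Computation*, 106:286–303, 1993.

[RR23] V. Reis and T. Rothvoss. The subspace flatness conjecture and faster integer programming. In *Proc. 64th IEEE Symp. on Foundations of Computer Science*, 2023.

[Sca77] H. E. Scarf. An observation on the structure of production sets with indivisibilities. *Proc. National Academy of Sciences*, 74:3637–3641, 1977.

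[Sch86] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[VW21] C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. *Annales scientifiques de l'École normale supérieure*, 54, 2021.

[Wel88] E. Welzl. Partition trees for triangle counting and other range searching problems. In *Proc. 4th ACM Symp. on Computational Geometry*, pages 23–33, 1988.

[Wil18] R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. In *Proc. 29th ACM-SIAM Symp. on Discrete Algorithms*, 2018.

[Zie00] G. M. Ziegler. Lectures on 0/1-polytopes. In *Polytopes – Combinatorics and Computation*, pages 1–41. Birkhäuser, 2000.
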